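# Optimal precision for GANs in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-Lipschitz generator with a Gaussian latent space that covers $m$ modes evenly must place some samples between them. The known lower bound on this loss is of order $\delta\sqrt{\log m}/L$, where $\delta$ is the distance between the two closest modes. We ask whether the same law holds at every resolution: if no ball of radius $r$ holds more than a fraction $e^{-k}$ of the data, is the loss at least of order $r\sqrt k/L$? The answer depends on the norm that compares samples. The law holds for every 2-smooth norm, including $\ell_q$ for $2\le q<\infty$. For $1\le q<2$ it fails, and the correct rate is $rk^{1-1/q}/L$. In every norm the loss is at least of order $\sqrt{\delta rk}/L$. These rates are dimension-free, hold until the loss is of order one, and are attained by explicit generators. For 2-smooth norms, we determine the first-order loss on every equally weighted dataset up to a factor $\log\log m$. Finally, a partition of Gaussian space into $m$ equal cells with at most $\Delta$ neighbors each has perimeter at least of order $\log m/\sqrt{\log\Delta}$.

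## 1 Introduction

A continuous generator cannot map a Gaussian onto a disconnected distribution without producing samples outside its support (Khayatkhoei et al., 2018; Tanielian et al., 2020). Issenhuth et al. (2022) relate this loss of precision to the boundary of a partition of the latent space. Their bounds grow like $\sqrt{\log m}$. The obstruction is proportional to the smallest distance between modes, and the construction to the largest.

These two distances can be very different. Images that differ in one attribute are close, while typical images differ in many. One would like to ignore small details and apply the bound at a coarser resolution $r$. Merging nearby modes does not achieve this, because the groups touch each other. Keeping only well-separated groups can discard almost all the mass.

We show that the difficulty is real, and that it is governed by something the existing bounds do not see: the norm on the data space. The hypercube $\{0,1\}^n$ obeys the square-root law at every resolution in $\ell_2$. In $\ell_1$ it violates the law by a factor $\sqrt n$.

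Our contributions are as follows:

- We bound the precision at every resolution, for an arbitrary norm, in terms of the smoothness of that norm (Theorem 1).
- We show that the bound has the right order in every $\ell_q$, $1\le q\le\infty$, for all values of $r$, $k$, $\delta$ and $L$ (Theorem 2).
- For a fixed dataset, we compare the optimal loss with a majorizing-measure functional, and give conditions on the metric under which the two agree (Theorem 3).
- We prove that latent partitions of nearly minimal perimeter have cells with polynomially many neighbors (Theorem 4).

## 2 Related Work

### 2.1 Notation

The letters $c,C$ denote positive universal constants, which may change from line to line.

**Data.** The space $\mathbb R^D$ carries an arbitrary norm $\|\cdot\|$, with open balls $B(x,r)$. The target $\mu$ is a probability measure with finite support $M$. Its $m\ge2$ points are the modes, and they are at least $\delta$ apart.

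**Generative model.** The latent space $\mathbb R^d$ carries the Euclidean norm $|\cdot|$ and the standard Gaussian measure $\gamma$. We write $\mathcal G_L$ for the $L$-Lipschitz maps from $\mathbb R^d$ to $\mathbb R^D$, with $d$ unrestricted.

**Precision.** We use the precision at full recall of Sajjadi et al. (2018):
$$\alpha_G=\min_{x\in M}\frac{\gamma(G=x)}{\mu(x)},\qquad \alpha^\star_L=\sup_{G\in\mathcal G_L}\alpha_G .$$
If $G$ hits the modes in the right proportions, then $\alpha_G=\gamma(G\in M)$. For any other generator, our bounds apply to $\gamma(G\in M)$ once $\mu$ is replaced by the law of $G$ given $G\in M$. We call $1-\alpha_G$ the loss.

### 2.2 GANs and disconnected distributions

Gaussian isoperimetry limits the precision of a generator (Tanielian et al., 2020) and forces large derivatives (Salmona et al., 2022; Tam et al., 2026). These arguments start from well-separated regions of the data space. Issenhuth et al. (2022, 2023) use the theorem of Milman and Neeman (2022), by which simplicial clusters minimize Gaussian perimeter. For $m$ equal cells, that perimeter has order $\sqrt{\log m}$ (Schechtman, 2012).

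Unequal distances lead to interfaces with unequal costs. Qin (2026) proves a weighted theorem for three cells. In the preprint *Synthetic Geometry of Measure-Valued Maps* (2027), the costs are Euclidean distances and the model partitions are Gaussian Laguerre cells. We claim no novelty for the Euclidean norm. Our subject is general metrics, for which no model partition is available.

### 2.3 Geometry of norms

The exponent $1-1/p$ is familiar from Maurey's entropy bound for convex hulls (Pisier, 1981). The two sides of Theorem 3 resemble Sudakov's minoration and Fernique's bound, and our construction there is a chaining argument (Talagrand, 2021).

Our lower bounds on the loss use vector fields in the manner of paired calibrations (Lawlor and Morgan, 1994). We build them from the Ornstein–Uhlenbeck semigroup (Ledoux, 1996), the Harnack inequality of Wang (1997), and an insertion lemma in the line of Lasry and Lions (1986), Ilmanen (1993) and Kryštof (2018). The new step is to regularize jointly in the latent and data variables, at all noise levels.

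## 3 Optimal precision in a general norm

### 3.1 Precision and the associated partition

**Assumption 1.** For some $p\in[1,2]$ and $\kappa\ge1$, the norm is $(p,\kappa)$-smooth:
$$\|x+e\|^p+\|x-e\|^p\le2\|x\|^p+2\kappa^p\|e\|^p\qquad\text{for all }x,e.$$

Every norm is $(1,1)$-smooth. The $\ell_q$ norm is $(q,1)$-smooth for $q\le2$, and $(2,\sqrt{q-1})$-smooth for $2\le q<\infty$ (Ball et al., 1994).

**Definition 1.** For $k\ge\log2$ and $x\in\mathbb R^D$, let
$$R_k(x)=\max\{r\ge0:\ \mu(B(x,r))\le e^{-k}\}.$$
The target is *$(r,k)$-spread* if $R_k\ge r$ on $M$.

The function $R_k$ is 1-Lipschitz. An equally weighted target is always $(\delta,\log m)$-spread.

**Definition 2.** A *labelling* is a Borel map $F:\mathbb R^d\to M$ that sends $\gamma$ to $\mu$. A *field* is a family of $C^1$ maps $h_x:\mathbb R^d\to\mathbb R^d$, each bounded with bounded derivative. Its *flux* is
$$\Phi_F(h)=\sum_{x\in M}\int_{\{F=x\}}\big(\langle z,h_x(z)\rangle-\operatorname{div}h_x(z)\big)\,d\gamma(z).$$

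Inequalities on fields are meant at every latent point. The next lemma turns a field into a bound on precision, with no limit in $L$.

**Lemma 1.** Let $G\in\mathcal G_L$ with $\alpha_G>0$. There is a labelling $F$ such that
$$\Phi_F(h)\le L\log(1/\alpha_G)$$
for every field satisfying $|h_x-h_y|\le\|x-y\|$ for all $x,y\in M$.

The main work is to find a field of large flux for an unknown labelling.

**Proposition 1.** Suppose Assumption 1 holds. Let $F$ be a labelling, $k\ge\log2$ and $r>0$. Let $S\subset M$ be such that $R_k\ge r$ on $S$, and put $\omega(e)=k(\kappa\|e\|/r)^p$. There is a field $(h_x)_{x\in\mathbb R^D}$ such that:

1. $\Phi_F(h)\ge k\mu(S)/16$;
2. $|h_x|\le C\sqrt k$, and $h_x=0$ if $\operatorname{dist}(x,S)>r/4$;
3. $|h_{x+e}-h_x|\le C\sqrt{\omega(e)}$;
4. $|h_{x+e}+h_{x-e}-2h_x|\le C\omega(e)$.

The square root in item 3 is the essential gain. It comes from bounding a mixed second derivative by the geometric mean of two pure ones. All proofs are in the appendices.

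### 3.2 Optimality at a given resolution

**Maximal precision.** Combining the two statements gives our main bound.

**Theorem 1.** Suppose Assumption 1 holds. For all $k\ge\log2$, $L>0$ and $G\in\mathcal G_L$,
$$L\log\frac1{\alpha_G}\ \ge\ c\,\frac{p-1}{\kappa}\,k^{1-1/p}\int R_k\,d\mu, \tag{1}$$
$$L\log\frac1{\alpha_G}\ \ge\ c\,\delta^{1-p/2}\sqrt k\int(R_k/\kappa)^{p/2}\,d\mu, \tag{2}$$
$$L\log\frac1{\alpha_G}\ \ge\ \frac1\pi\int R_k\,d\mu. \tag{3}$$

For an $(r,k)$-spread target, this gives
$$\alpha_G\le e^{-cr\sqrt k/(\kappa L)}\ \text{ if }p=2,\qquad\qquad \alpha_G\le e^{-c\sqrt{\delta rk}/L}\ \text{ in every norm.}$$
At $r=\delta$ and $k=\log m$, the second inequality is the known law. When $k$ remains of order $\log m$ at a coarser resolution, it improves the exponent by a factor $\sqrt{r/\delta}$. Inequality (3) is a form of the Maurey–Pisier inequality (Pisier, 1986), included to cover $p=1$.

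**Optimal precision.** The three bounds together give the right order in every $\ell_q$.

**Theorem 2.** Let $1\le q\le\infty$, $k\ge1$, $0<\delta\le r$ and $L>0$. Let $\bar\alpha$ be the supremum of $\alpha^\star_L$ over all $D$ and all $(r,k)$-spread targets in $\ell_q^D$ with modes at least $\delta$ apart. Put
$$\Theta=\begin{cases}\min\{k,(r/\delta)^q\}^{1/q-1/2},&q\le2,\\ \min\{k,\ r/\delta,\ q\}^{1/2},&q>2.\end{cases}$$
Then
$$c_q\min\Big\{1,\frac{r\sqrt k}{L\Theta}\Big\}\le1-\bar\alpha\le C\min\Big\{1,\frac{r\sqrt k}{L\Theta}\Big\},$$
where $c_q=c(q-1)$ for $1<q<2$, and $c_q=c$ otherwise.

If modes may be arbitrarily close, the smallest possible loss has the following order, capped at one.

| Norm | Loss |
|---|---|
| $\ell_1$ | $r/L$ |
| $\ell_q$, $1<q\le2$ | $(r/L)\,k^{1-1/q}$ |
| $\ell_q$, $2<q\le\infty$ | $(r/L)\max\{1,\sqrt{k/q}\}$ |

The generators attaining these rates are described in Appendix A. Their latent partition is a product of simplicial clusters, and the norm determines the number of factors.

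### 3.3 Optimality for a fixed dataset

We now fix $\mu$ and use all resolutions. For $j\ge0$, let
$$\rho_j=R_{2^j\log2},\qquad b_j=2^{j/2}\int\rho_j\,d\mu .$$
The sum $\sum_jb_j$ is an averaged majorizing-measure functional.

**Theorem 3.**

1. In every norm, $\limsup_{L\to\infty}L\log(1/\alpha_L^\star)\le C\sum_jb_j$.
2. If the norm is $(2,\kappa)$-smooth, then $L\log(1/\alpha_L^\star)\ge(c/\kappa)\max_jb_j$ for all $L$. This also holds in any norm, with $\kappa=1$, if $\|x-y\|^2$ is a metric on $M$.
3. If $\|x-y\|^\theta$ is a metric on $M$ for some $\theta>2$, then $L\log(1/\alpha_L^\star)\ge c_\theta\sum_jb_j$ for all $L$, where $c_\theta>0$ depends only on $\theta$.

With equal weights, at most $1+\log_2\log_2m$ of the $b_j$ are nonzero. Items 1 and 2 therefore determine the first-order loss up to a factor of order $\kappa\log\log m$. Items 1 and 3 determine it up to a constant.

The exponent $2$ in the metric conditions cannot be lowered. Take $1\le\theta<2$ and the targets of Appendix A with $q=\theta$ and $\delta$ small. There $\|x-y\|^\theta$ is a multiple of the Hamming distance and $\max_jb_j\ge cr\sqrt k$, yet the loss is at most $Crk^{1-1/\theta}/L$.

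## 4 Consequences: understanding the latent space

In a simplicial cluster, every cell borders every other. Proposition 1 shows that a weak form of this property is forced by near-optimality, since we may apply it to a graph distance.

Consider a partition of $\mathbb R^d$ into $m\ge4$ cells of measure $1/m$ and locally finite perimeter. Let $a_{xy}$ be the integral of the Gaussian density over the common reduced boundary of cells $x$ and $y$. The perimeter of the partition is $\sum_{\{x,y\}}a_{xy}$.

**Theorem 4.** For every graph $\Gamma$ on the cells with degrees at most $\Delta$, where $\Delta\ge1$,
$$\sqrt{\frac{\log(\Delta+1)}{\log m}}\sum_{\{x,y\}\in\Gamma}a_{xy}+\sum_{\{x,y\}\notin\Gamma}a_{xy}\ \ge\ c\sqrt{\log m}.$$
In particular, if every cell has at most $\Delta$ neighbors, the perimeter is at least $c\log m/\sqrt{\log(\Delta+1)}$.

Suppose the perimeter is at most $K\sqrt{\log m}$. Then every graph with $\Delta+1\le m^{c/K^2}$ misses a fraction $c/K$ of the boundary. The transitions between modes cannot be confined to a sparse set of pairs.

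The order is attained by a product of $n$ simplicial clusters with $N\ge n$ cells each. It has $m=N^n$, $\Delta=n(N-1)$ and perimeter at most $n\sqrt{\log N}$. The factor $\sqrt{\log\Delta}$ recalls volume bounds for polytopes with few facets (Carl and Pajor, 1988), but our cells need be neither convex nor connected.

## 5 Conclusion

The square-root law for precision holds at every resolution when the norm is 2-smooth. In rougher norms, a generator can beat it by changing one attribute at a time, and products of simplicial clusters achieve the best possible order in every $\ell_q$. The same argument shows that a small latent perimeter requires a highly connected partition.

**Limitations.** Modes are points, and neither dimension is constrained in our constructions. We do not close the $\log\log m$ gap in Theorem 3, and we do not know whether the factor $p-1$ in (1) is needed. The results concern optimal generators and say nothing about training.

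**Potential negative societal impacts.** This work is theoretical and releases no model or data.

## A The product generator

**Lemma 2.** Let $n\ge1$, $N\ge2$ and $s>0$. Let $f_{i,b}$, for $i\le n$ and $b\le N$, be linearly independent unit vectors for some norm. Let $\mu$ be uniform on the points $x_a=s\sum_if_{i,a_i}$, $a\in\{1,\dots,N\}^n$. Then, for every $L$,
$$1-\alpha_L^\star\le Csn\sqrt{\log N}/L .$$

*Proof.* Write $z=(z^1,\dots,z^n)\in(\mathbb R^N)^n$. Let $a_i(z)$ be the index of the largest coordinate of $z^i$. Let $\sigma_i(z)$ be the gap between its two largest coordinates, divided by $\sqrt2$; this is a 1-Lipschitz function of $z^i$. For $I\subset\{1,\dots,n\}$, put $\sigma_I=(\sum_{i\in I}\sigma_i^2)^{1/2}$. With $\eta=2s/L$, define $w>0$ and $G$ by
$$w^2=\max\Big\{\eta^2,\ \max_I\big(2\eta^2|I|-\eta\sigma_I\big)\Big\},\qquad G=s\sum_i\min\{1,\sigma_i/w\}\,f_{i,a_i}.$$
The width $w$ of a transition thus grows when many blocks switch together.

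The map $G$ is locally Lipschitz, since the $i$-th term vanishes where $a_i$ changes. The function $w^2$ is $\eta$-Lipschitz, so $|\nabla w|\le\eta/(2w)$. For $I=\{i:\sigma_i\le w\}$ we have $w^2\ge2\eta^2|I|-\eta w\sqrt{|I|}$, which gives $\sqrt{|I|}\le w/\eta$. Almost everywhere, for every unit vector $v$,
$$\|\partial_vG\|\le s\Big(\frac{\sqrt{|I|}}w+\frac{|I|\eta}{2w^2}\Big)\le\frac{3s}{2\eta}\le L.$$

Let $Z$ be standard Gaussian in $\mathbb R^N$. Translating the cone where coordinate $b$ is largest by $\sqrt2\,t$ along that coordinate places it inside $\{\sigma_i\ge t\}$. The translated cones are disjoint, so
$$\gamma(\sigma_i\ge t)\ge\mathbb E\,e^{-\sqrt2t\max_bZ_b-t^2}\ge1-2t\sqrt{\log N}-t^2 .$$
Hence $\gamma(\sigma_i<t)\le\Lambda t$ for all $t>0$, with $\Lambda=C\sqrt{\log N}$.

If $\sigma_I\ge2\eta|I|$ for every $I$, then $w=\eta$ and $G(z)$ is a mode. By symmetry, all modes receive the same mass. Independence of the blocks gives
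$$1-\alpha_G\le\sum_{j=1}^n\binom nj(2\Lambda\eta j)^j\le\sum_{j\ge1}(2e\Lambda\eta n)^j.$$
This proves the claim if $2e\Lambda\eta n\le1/2$. Otherwise the claim is trivial. ∎

## B Technical results

### B.1 Proof of Lemma 1

The sets $A_x=G^{-1}(x)$ satisfy $\operatorname{dist}(A_x,A_y)\ge\|x-y\|/L$. Let $T$ be the Brenier map from $\gamma$ to $\sum_x\mu(x)\gamma(\cdot\mid A_x)$. Then $F=G\circ T$ is a labelling, up to a null set.

For $\tau\in(0,1)$, let $T_\tau=(1-\tau)\mathrm{id}+\tau T$, and let $\pi_x$ be the image of $\gamma(\cdot\mid F=x)$ under $T_\tau$. This is the displacement interpolation between $\gamma(\cdot\mid F=x)$ and $\gamma(\cdot\mid A_x)$. Relative entropy with respect to $\gamma$ is convex along such interpolations (McCann, 1997). Therefore
$$\mathrm{KL}(\pi_x\|\gamma)\le\log\frac1{\mu(x)}+\tau\log\frac1{\alpha_G}. \tag{4}$$
Since $T$ is monotone, $|T_\tau z-T_\tau z'|\ge\tau|Tz-Tz'|$. The supports of $\pi_x$ and $\pi_y$ are thus at least $\tau\|x-y\|/L$ apart.

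Fix $L'>L$ and put $\eta=\tau/L'$. Let $K$ be a Lipschitz constant of all the $h_x$. For small $\tau$, the maps $U_x=\mathrm{id}-\eta h_x$ are diffeomorphisms. If $U_x(z)=U_y(z')$ with $x\ne y$, then, again for small $\tau$,
$$|z-z'|\le\frac{\eta\|x-y\|}{1-\eta K}<\frac{\tau\|x-y\|}L .$$
The images $\tilde\pi_x$ of $\pi_x$ under $U_x$ are therefore mutually singular, and
$$0\le\mathrm{KL}\Big(\sum_x\mu(x)\tilde\pi_x\,\Big\|\,\gamma\Big)=\sum_x\mu(x)\big[\mathrm{KL}(\tilde\pi_x\|\gamma)+\log\mu(x)\big].$$
A change of variables gives
$$\mathrm{KL}(\tilde\pi_x\|\gamma)=\mathrm{KL}(\pi_x\|\gamma)-\eta\int\big(\langle z,h_x\rangle-\operatorname{div}h_x\big)\,d\pi_x+O(\eta^2).$$
The integrand is continuous with linear growth. By (4) and dominated convergence,
$$0\le\tau\log(1/\alpha_G)-\eta\,\Phi_F(h)+o(\tau).$$
Divide by $\eta$, let $\tau\to0$, and then let $L'\to L$. ∎

### B.2 Two lemmas on second differences

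Write $\Box_yf(w)=f(w+y)+f(w-y)-2f(w)$. Iterating the identity
$$f(w+y)-f(w)=\tfrac12\big(f(w+2y)-f(w)\big)-\tfrac12\Box_yf(w+y)$$
gives Marchaud's inequality
$$|f(w+y)-f(w)|\le2^{-n}|f(w+2^ny)-f(w)|+\sum_{l=0}^{n-1}2^{-l-1}\sup|\Box_{2^ly}f|. \tag{5}$$

**Lemma 3 (Insertion).** Suppose Assumption 1 holds, and let $a,b>0$. Let $u,u^+$ be bounded functions on $\mathbb R^d\times\mathbb R^D$ such that, everywhere,
$$u(z+v,x+e)\le u^+(z,x)+a|v|^2+b\|e\|^p .$$
Then there is a function $\phi$, continuous in $z$, with $u\le\phi\le u^+$ and
$$|\Box_{(v,e)}\phi|\le4a|v|^2+4b\kappa^p\|e\|^p.$$

*Proof.* For $y=(v,e)$, put $Q(y)=a|v|^2+b\|e\|^p$ and $Q'(y)=a|v|^2+b\kappa^p\|e\|^p$. Then $\Box_yQ\le2Q'(y)$ and $Q(y+y')\le2Q(y)+2Q(y')$. Define
$$\underline u(w)=\sup_{w'}\,[u(w')-2Q(w-w')],\qquad\overline u(w)=\inf_{w'}\,[u^+(w')+2Q(w-w')].$$
The hypothesis gives $u\le\underline u\le\overline u\le u^+$.

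Call $\psi$ *admissible* if $\Box_y\psi\le4Q'(y)$ for all $y$. Admissibility is preserved by translations, averages, added constants, and infima that are finite. Hence $\overline u$ and $-\underline u$ are admissible. Let $\phi$ be the infimum of all admissible functions above $\underline u$. It is admissible, and $\underline u\le\phi\le\overline u$.

For fixed $y$, the function $\frac12[\phi(\cdot+y)+\phi(\cdot-y)]+2Q'(y)$ is admissible. It lies above $\underline u$, because $\Box_y\underline u\ge-4Q'(y)$. It therefore lies above $\phi$, which means that $\Box_y\phi\ge-4Q'(y)$. Continuity in $z$ follows from (5) and the boundedness of $\phi$. ∎

**Lemma 4 (Mixed derivative).** Let $\psi(z,x)$ be smooth in $z$, with $|\Box_{(v,e)}\psi|\le a|v|^2+b\|e\|^p$ for some $p\in[1,2]$. Then
$$|\nabla_z\psi(z,x)-\nabla_z\psi(z,x')|\le2\sqrt{ab}\,\|x-x'\|^{p/2}.$$

*Proof.* Write $x=x_0+e$ and $x'=x_0-e$, and let $f=\psi(\cdot,x)-\psi(\cdot,x')$. We have
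$$f(z+v)-f(z-v)=\Box_{(v,e)}\psi(z,x_0)-\Box_{(v,-e)}\psi(z,x_0).$$
The Hessian of $f$ has operator norm at most $2a$, so the left side is within $2a|v|^2$ of $2\langle\nabla f(z),v\rangle$. Thus $\langle\nabla f(z),v\rangle\le2a|v|^2+b\|e\|^p$. Taking $v=\nabla f(z)/(4a)$ gives $|\nabla f(z)|^2\le8ab\|e\|^p\le4ab\|x-x'\|^p$. ∎

### B.3 Proof of Proposition 1

**The semigroup.** Let $Z\sim\gamma$, and let $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)$ for $t\in[0,\infty]$. Both $P_t$ and $\nabla$ act on the latent variable only. For bounded $f$,
$$|\nabla P_tf|\le(e^{2t}-1)^{-1/2}\sup|f|. \tag{6}$$
For bounded $g$ and $0<\lambda<\lambda'$, Hölder's inequality applied to the density of a shifted Gaussian gives Wang's inequality
$$\frac1\lambda\log P_te^{\lambda g}(z+v)\le\frac1{\lambda'}\log P_te^{\lambda'g}(z)+\frac{|v|^2}{2(\lambda'-\lambda)(e^{2t}-1)}. \tag{7}$$
For bounded $\phi(z,x)$, put $E_t\phi=\mathbb E[(P_t\phi)(Z,F(Z))]$, so that $E_tP_s\phi=E_{t+s}\phi$. The generator of $P_t$ is $f\mapsto\operatorname{div}\nabla f-\langle z,\nabla f\rangle$. Hence, for $0<t<t'\le\infty$,
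$$\Phi_F\Big(\int_t^{t'}\nabla P_s\phi\,ds\Big)=E_t\phi-E_{t'}\phi. \tag{8}$$

**Construction.** We may assume $S\neq\emptyset$. Put $H=k/4$, $t_0=\infty$, and $t_j=4^{-j}$ for $j\ge1$. For $j\ge0$, put
$$\lambda_j=1+\frac1{j+1},\qquad g_j(z,x)=H\,\mathbf 1\Big\{F(z)\in S,\ \|x-F(z)\|\le\frac r{4(j+1)}\Big\}.$$
Define
$$u_j=\frac1{\lambda_j}\log P_{t_j}e^{\lambda_jg_j}\quad(j\ge0),\qquad u_j^+=\frac1{\lambda_{j-1}}\log P_{t_j}e^{\lambda_{j-1}g_{j-1}}\quad(j\ge1).$$
These functions take values in $[0,H]$ and vanish when $\operatorname{dist}(x,S)>r/4$.

Let $j\ge1$ and $n_j=j(j+1)$. We claim that
$$u_j(z+v,x+e)\le u_j^+(z,x)+n_j4^j|v|^2+H(4n_j\|e\|/r)^p .$$
If $\|e\|\le r/(4n_j)$, then $g_j(\cdot,x+e)\le g_{j-1}(\cdot,x)$, and (7) applies with $\lambda'-\lambda=1/n_j$. Otherwise the last term exceeds $H$. Lemma 3 now provides $\phi_j$ with
$$u_j\le\phi_j\le u_j^+,\qquad|\Box_{(v,e)}\phi_j|\le Cn_j^2\big(4^j|v|^2+\omega(e)\big). \tag{9}$$
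With $t_j'=2t_{j-1}-t_j$ and $J$ to be chosen, set
$$h_x(z)=\sum_{j=1}^J\int_{t_j}^{t_j'}\nabla P_t\phi_j(z,x)\,dt .$$

**Proof of item 1.** By Jensen's inequality,
$$P_{t_{j-1}-t_j}\phi_j\le P_{t_{j-1}-t_j}u_j^+\le u_{j-1}.$$
Thus $E_{t_j'}\phi_j\le E_{t_{j-1}}u_{j-1}$, while $E_{t_j}\phi_j\ge E_{t_j}u_j$. Summing (8) gives
$$\Phi_F(h)\ge E_{t_J}u_J-E_\infty u_0 .$$
Jensen's inequality also gives $u_J\ge P_{t_J}g_J$. By strong continuity of $P_t$ in $L^2(\gamma)$,
$$E_{t_J}u_J\ge H\sum_{x\in S}\int_{\{F=x\}}P_{2t_J}\mathbf 1_{\{F=x\}}\,d\gamma\ \xrightarrow[J\to\infty]{}\ H\mu(S).$$
For the other term, $\lambda_0=2$ and $\log(1+s)\le s$ give
$$u_0(z,x)\le\tfrac12(e^{2H}-1)\,\mu(S\cap B(x,r)).$$
Integrating in $x$,
$$E_\infty u_0\le He^{2H}\sum_{y\in S}\mu(y)\,\mu(B(y,r))\le He^{-k/2}\mu(S)\le\frac{H\mu(S)}{\sqrt2}.$$
For $J$ large enough, $\Phi_F(h)\ge H\mu(S)/4$.

**Proof of items 2–4.** The following bounds do not depend on $J$. The claim on the support follows from $u_j\le\phi_j\le u_j^+$. By (9) and the formula for $P_t$,
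$$|\Box_{(v,e)}P_t\phi_j|\le Cn_j^2\big(4^je^{-2t}|v|^2+\omega(e)\big).$$
Lemma 4 gives
$$|\nabla P_t\phi_j(z,x+e)-\nabla P_t\phi_j(z,x)|\le Cn_j^22^je^{-t}\sqrt{\omega(e)}.$$
A function with values in $[0,H]$ and Hessian at most $a$ has gradient at most $\sqrt{2aH}$. So we also have $|\nabla P_t\phi_j|\le Cn_j2^je^{-t}\sqrt k$. Since $\int_{t_j}^{t_j'}e^{-t}dt\le7\cdot4^{-j}$ and $\sum_jn_j^22^{-j}<\infty$, items 2 and 3 follow.

For item 4, apply (6) to $\Box_{(0,e)}\phi_j$, which is bounded by $Cn_j^2\omega(e)$. Then use $\int_{t_j}^{t_j'}(e^{2t}-1)^{-1/2}dt\le C2^{-j}$. ∎

### B.4 Proof of Theorem 1

Assume $\alpha_G>0$, and take $F$ from Lemma 1. For $i\in\mathbb Z$, let
$$S_i=\{x\in M:2^i\le R_k(x)<2^{i+1}\},\qquad s_i=\frac{2^i}{\kappa k^{1/p}}.$$
For each nonempty $S_i$, let $h^i$ be the field of Proposition 1 with $r=2^i$. For this field, $\omega(e)=(\|e\|/s_i)^p$. If $h_x^i\ne0$, then $\frac34 2^i\le R_k(x)\le\frac94 2^i$. For a given $x$, this happens for at most two values of $i$.

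**Proof of (1).** Let $p>1$ and $u=\|e\|/s_i$. If $u\ge1$, item 3 gives $|h^i_{x+e}-h^i_x|\le Cu$. If $0<u<1$, choose $n$ with $1\le2^nu<2$. Then (5) and items 3 and 4 give
$$|h_{x+e}^i-h_x^i|\le Cu+Cu\sum_{l<n}(2^lu)^{p-1}\le\frac{Cu}{p-1}.$$
By the bounded overlap, $h=\sum_is_ih^i$ satisfies $|h_x-h_y|\le C\|x-y\|/(p-1)$. Its flux is at least
$$\frac k{16}\sum_is_i\mu(S_i)\ge\frac{k^{1-1/p}}{32\kappa}\int R_k\,d\mu .$$
Apply Lemma 1 to a multiple of $h$.

**Proof of (2).** Take $h=\delta^{1-p/2}\sum_is_i^{p/2}h^i$. On $M$, item 3 gives
$$|h_x-h_y|\le C\delta^{1-p/2}\|x-y\|^{p/2}\le C\|x-y\|.$$
Item 1 and Lemma 1 give (2).

**Proof of (3).** For $x\in M$, take $\phi(z,x)=-\|x-F(z)\|$ and $h=\int_t^\infty\nabla P_s\phi\,ds$. By (6), $|h_x-h_y|\le\frac\pi2\|x-y\|$. By (8), as $t\to0$, the flux tends to $\iint\|x-y\|\,d\mu\,d\mu$. This is at least $\frac12\int R_k\,d\mu$, since $e^{-k}\le1/2$. ∎

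### B.5 Proof of Theorem 2

**Lower bound.** Since $1-e^{-u}\ge\frac12\min\{1,u\}$, it suffices to show that $L\log(1/\alpha_G)\ge c_qr\sqrt k/\Theta$.

For $q\le2$, use (1) and (2) with $p=q$, replacing (1) by (3) when $q=1$. For $q>2$, the three terms in $\Theta$ come respectively from (3), from (2) with $p=1$, and from (1) with $p=2$. The last is needed only for finite $q$.

**Upper bound.** Let $n\ge1$ be the integer part of the minimum that appears in $\Theta$, and let $N=\lceil4e^{2k/n}\rceil$. Since $n\le k$, we have $\log N\le Ck/n$. Lemma 2 then gives a loss of at most $Cs\sqrt{nk}/L$.

The fraction of words at Hamming distance less than $n/2$ from a given word is at most $2^nN^{-n/2}\le e^{-k}$. It remains to choose $s$ and the $f_{i,b}$ so that words at Hamming distance $\ell$ are at least $\delta$ apart when $\ell\ge1$, and at least $r$ apart when $\ell\ge n/2$.

If $q\le2$, take the canonical basis and $s=rn^{-1/q}\ge\delta$. The distance is $s(2\ell)^{1/q}$.

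If $q>2$, take the coordinate functions on $\{-1,1\}^{nN}$, in $L_q$ of the uniform measure. This space is isometric to some $\ell_q^D$. Put $s=4r/n\ge4\delta$. The difference of two modes is $s$ times a sum of $2\ell$ independent signs. Its norm is at least $2\ell s\,2^{-2\ell/q}\ge s\ell/2$, because $\ell\le n\le q$.

In both cases the two requirements hold, and $s\sqrt{nk}\le Cr\sqrt k/\Theta$. ∎

### B.6 Proof of Theorem 3

**Item 1: a tree.** The closed ball of radius $\rho_j(x)$ around $x$ has mass greater than $2^{-2^j}$. Go through the modes by increasing $\rho_j$, and keep a mode when its ball misses those already kept. This gives $T_j\subset M$ with $|T_j|<2^{2^j}$ and $\operatorname{dist}(x,T_j)\le2\rho_j(x)$ on $M$. The set $T_0$ is a single point, and $T_J=M$ for $J$ large.

Let $\pi_0x$ be the point of $T_0$. If $\operatorname{dist}(x,T_j)<\frac12\|x-\pi_{j-1}x\|$, let $\pi_jx$ be a nearest point of $T_j$, and say that $x$ *moves* at level $j$. Otherwise put $\pi_jx=\pi_{j-1}x$. Then $\|x-\pi_jx\|\le4\rho_j(x)$ and $\pi_Jx=x$.

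The sequences $\nu_j(x)=(\pi_0x,\dots,\pi_jx)$ form a tree with at most $2^{2^{j+1}}$ nodes at level $j$. Give the edge from $\nu_{j-1}(x)$ to $\nu_j(x)$ the length $\|\pi_jx-\pi_{j-1}x\|$. After contracting edges of length zero, we obtain a metric tree. Sending edges to segments maps it into $\mathbb R^D$ with Lipschitz constant 1, and sends $\nu_J(x)$ to $x$.

Let $W_j(x)$ be the tree distance from $\nu_{j-1}(x)$ to $\nu_J(x)$. Each move halves the distance to $x$, so
$$W_j(x)\le3\|x-\pi_{j-1}x\|\le12\rho_{j-1}(x),\qquad\sum_{j:\,x\text{ moves}}W_j(x)\le12\rho_0(x). \tag{10}$$
Give each node $\nu$ its own latent basis vector $\mathbf e_\nu$, and put
$$v_x=\sqrt2\sum_{j:\,x\text{ moves}}W_j(x)\,\mathbf e_{\nu_j(x)}.$$
Suppose the paths of $x$ and $y$ first differ at level $j$. Consider the first move of each at a level $\ge j$, if there is one. It shows that $|v_x-v_y|\ge W_j(x)+W_j(y)$, which is their tree distance.

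**Item 1: the generator.** For a positive probability vector $\lambda$ on $M$, let $V_x(\lambda)$ be the cells of the Brenier map from $\gamma$ to the measure with mass $\lambda_x$ at $v_x$. By monotonicity, the sets $A_x=V_x(\lambda)+v_x/L$ are at least $|v_x-v_y|/L$ apart. Sending $A_x$ to $\nu_J(x)$ is therefore $L$-Lipschitz.

Lipschitz maps into complete metric trees extend with the same constant (Aronszajn and Panitchpakdi, 1956; Kirk, 1998). We obtain $G\in\mathcal G_L$ equal to $x$ on $A_x$. Moreover,
$$\gamma(A_x)\ge\lambda_x-\frac{\beta_x(\lambda)}L-\frac{|v_x|^2}{2L^2},\qquad\text{where }\ \beta_x(\lambda)=\int_{V_x(\lambda)}\langle z,v_x\rangle\,d\gamma .$$
The $\beta_x$ are continuous, because optimal maps converge in probability when the target converges (Villani, 2009, Corollary 5.23). Put $\bar\beta=\sum_x\beta_x(\mu)$, and choose $\lambda_x=\mu(x)+(\beta_x(\mu)-\bar\beta\mu(x))/L$. As $L\to\infty$,
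$$\alpha_G\ge1-\bar\beta/L-o(1/L).$$

**Item 1: the estimate.** Write $\bar\beta=\mathbb E\langle Z,v_X\rangle$, with $Z\sim\gamma$ and $X\sim\mu$. Let $\xi$ be the maximum of $(Z_\nu-2\cdot2^{j/2})_+$ over all levels $j$ and all nodes $\nu$ at level $j$. A union bound gives $\mathbb P(\xi>u)\le Ce^{-u^2/2}$. By (10),
$$\bar\beta\le C\sum_jb_j+C\,\mathbb E[\rho_0(X)\xi].$$
Note that $b_0>0$, since some mode has mass at most $1/2$. Splitting according to whether $\xi^2\le4\log(e+\rho_0(X)/b_0)$ gives
$$\mathbb E[\rho_0(X)\xi]\le2\int\rho_0\sqrt{\log(e+\rho_0/b_0)}\,d\mu+b_0\,\mathbb E[\xi e^{\xi^2/4}].$$
The last term is at most $Cb_0$.

Suppose $\rho_0(x)\ge2^{2^j+1}b_0$. Then $\rho_0\ge2^{2^j}b_0$ on $B(x,\rho_0(x)/2)$. By Markov's inequality, this ball has mass at most $2^{-2^j}$, so $\rho_j(x)\ge\rho_0(x)/2$. Take the largest such $j$, or $j=0$ if there is none. The integrand above is then at most $C2^{j/2}\rho_j(x)$. Hence $\bar\beta\le C\sum_jb_j$.

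**Item 2.** The first claim is (1) with $p=2$. Now suppose $\|x-y\|^\theta$ is a metric on $M$, with $\theta\ge2$. Embed this metric isometrically in $\ell_\infty^m$, and apply Proposition 1 there with $p=1$ and radius $r^\theta$.

In terms of the original distances, whenever $R_k\ge r$ on $S$, we obtain a field on $M$ of flux at least $k\mu(S)/16$ such that
$$|h_x-h_y|\le C\sqrt k\,\min\big\{1,(\|x-y\|/r)^{\theta/2}\big\},\qquad h_x=0\ \text{ if }\operatorname{dist}(x,S)>4^{-1/\theta}r. \tag{11}$$
For $\theta=2$, apply this to the sets $S_i$ of B.4 with $r=2^i$. At most three of the fields $h^i$ are nonzero at each mode. So $h=k^{-1/2}\sum_i2^ih^i$ satisfies $|h_x-h_y|\le C\|x-y\|$, and its flux is at least $c\sqrt k\int R_k\,d\mu$. Lemma 1 concludes.

**Item 3.** For $i\in\mathbb Z$, put $k_i(x)=\log(1/\mu(B(x,2^i)))$, and let
$$\Sigma(x)=\sum_{i:\,k_i(x)\ge\log2}2^i\sqrt{k_i(x)}<\infty .$$
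We have $\rho_j(x)\le\sum_{i:\,2^i\le\rho_j(x)}2^i$, and every $i$ in this sum satisfies $k_i(x)\ge2^j\log2$. Exchanging the sums gives $\sum_j2^{j/2}\rho_j(x)\le C\Sigma(x)$.

Call $i$ *good* for $x$ if $k_{i-1}(x)\le16k_i(x)$. A term of $\Sigma(x)$ that is not good is at most half the term of index $i-1$. The good terms therefore carry at least half of $\Sigma(x)$.

For $j\ge0$, let $S_{ij}$ be the set of modes for which $i$ is good and $2^j\log2\le k_i(x)<2^{j+1}\log2$. Let $h^{ij}$ be the field (11) for $S_{ij}$, with $k=2^j\log2$ and $r=2^{i-2}$.

If $h_x^{ij}$ and $h_x^{ij'}$ are both nonzero, there are $y\in S_{ij}$ and $y'\in S_{ij'}$ with $\|y-y'\|\le2^{i-1}$. Then $k_i(y)\le k_{i-1}(y')\le16k_i(y')$, and symmetrically. Hence $|j-j'|\le4$. Every finite partial sum $h$ of $\sum_{i,j}2^{i-j/2}h^{ij}$ thus satisfies
$$|h_x-h_y|\le C\sum_i2^i\min\big\{1,(2^{2-i}\|x-y\|)^{\theta/2}\big\}\le C_\theta\|x-y\|,$$
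because $\theta>2$. With enough terms, its flux is at least $c\int\Sigma\,d\mu\ge c\sum_jb_j$. Apply Lemma 1. ∎

### B.7 Proof of Theorem 4

We may assume that the perimeter is finite. Put
$$k=\tfrac12\log m,\qquad r=\Big\lceil\frac{\log m}{2\log(\Delta+1)}\Big\rceil .$$
Equip the cells with the metric $\min\{d_\Gamma,r\}$, where $d_\Gamma$ is the graph distance, and embed it isometrically in $\ell_\infty^m$. An open ball of radius $r$ around a cell contains at most $(\Delta+1)^{r-1}\le\sqrt m$ cells. The uniform measure is therefore $(r,k)$-spread, and the partition is a labelling $F$.

Proposition 1, with $p=1$ and $S=M$, gives a field of flux at least $k/16$. It satisfies $|h_x-h_y|\le C\sqrt{k/r}$ on the edges of $\Gamma$, and $|h_x-h_y|\le C\sqrt k$ on all other pairs.

Up to a null set, the reduced boundary of a cell is the union of its interfaces, and the two normals on an interface are opposite (Maggi, 2012). The Gauss–Green formula then gives
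$$\frac k{16}\le\Phi_F(h)\le\sum_{\{x,y\}}a_{xy}\sup|h_x-h_y|\le C\sqrt{\frac kr}\sum_{\{x,y\}\in\Gamma}a_{xy}+C\sqrt k\sum_{\{x,y\}\notin\Gamma}a_{xy}.$$
Divide by $\sqrt k$ and use $1/r\le2\log(\Delta+1)/\log m$. The second statement follows by taking for $\Gamma$ the pairs with $a_{xy}>0$. ∎
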